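# The Locality of Submodular Maximization with Matroid Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Centralized algorithms maximize a monotone submodular function over a matroid to within a factor $1-1/e$. We ask how many rounds of communication a network needs to reach a given ratio $\alpha$. The network has $n$ nodes and maximum degree $\Delta$. The objective is a sum of monotone submodular utilities, the constraint is a direct sum of matroids, and each utility and each summand involves only one neighborhood. For randomized synchronous algorithms with unrestricted messages and computation, and with the ratio taken in expectation, we prove that there are three regimes. Every fixed $\alpha\in(0,1-1/e)$ takes $\Theta(\log\Delta/\log\log\Delta)$ rounds in the worst case over all $n$. The exact ratio $1-1/e$ can also be reached in time independent of $n$, but takes $\Delta^{\Theta(1)}$ rounds. Every fixed $\alpha\in(1-1/e,1)$ takes $\Theta(\log n)$ rounds once $\Delta$ is a large enough constant. The algorithm for the first regime extends to an arbitrary matroid, given $O(\log\Delta/\log\log\Delta)$ batched span tests, which may require global communication.**

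## I. Introduction

Many allocation problems in networks ask for a set of nodes that maximizes a submodular function under a matroid constraint. In data caching, for example, each cache holds a limited number of files, and each user gains from the distinct files stored within radio range [5]. A centralized algorithm can guarantee a fraction $1-1/e$ of the optimum in polynomial time [2], [3], and any larger constant is NP-hard [4].

Clark, Alomair, Bushnell, and Poovendran [1] asked whether scalable distributed algorithms can match this guarantee. They proposed an exchange algorithm guided by an auxiliary function, with a runtime bound that grows at least linearly in the number of nodes. In applications such as caching, however, each utility and each constraint concerns only a few nearby nodes. One may therefore hope for a runtime that does not depend on the size of the network at all. Computational hardness does not settle this question, since a node that inspects a bounded neighborhood can afford exhaustive search.

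In this paper, we show that a ratio can be achieved in time independent of the network size, for every degree bound, if and only if it is at most $1-1/e$. This holds when the objective is a sum of monotone submodular neighborhood utilities and the matroid is a direct sum of neighborhood matroids. We count synchronous rounds, place no limit on message size or computation, and measure the ratio in expectation.

| Fixed ratio $\alpha$ | Rounds |
|---|---|
| $0<\alpha<1-1/e$ | $\Theta(\log\Delta/\log\log\Delta)$, worst case over $n$ |
| $\alpha=1-1/e$ | $\Omega((\Delta/\log\Delta)^{1/4})$ and $O(\Delta^3\log\Delta)$, worst case over $n$ |
| $1-1/e<\alpha<1$ | $\Theta(\log n)$, for each large enough constant $\Delta$ |

We make two main contributions. First, we give an exchange algorithm with the optimal number of rounds in the first regime. Nodes bid for places in the current set, and many exchanges occur at once. Each node adjusts its bidding rates according to whether a bid that it withheld would have been profitable. The set is always feasible, and no rounding or shared randomness is used. The algorithm applies to any matroid for which the nodes can run a batched span test.

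Second, we show that attaining $1-1/e$ exactly is possible locally, but requires time polynomial in the degree, whereas any smaller constant takes sublogarithmic time. The upper bound uses a strict improvement of the correlation gap for functions of few variables. The lower bound hides an optimal cache placement in a long chain of random networks. The same construction gives the lower bound in the third regime. The two remaining bounds in the table follow quickly from known work.

Section II discusses related work, and Section III gives the model and background. Section IV describes span tests. Sections V and VI present algorithms below the threshold and at or above it, respectively. Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Work

Consensus versions of continuous greedy approach $1-1/e$ over a network [7], [8]. They allow objectives that are not local, and their iteration bounds depend on global properties of the network. Round complexity with a central coordinator was studied in [9].

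In the adaptive query model, $1-1/e-\epsilon$ is reached for any matroid in $O_\epsilon(\log^2 n)$ rounds of queries to a global oracle [10]–[12]. These algorithms produce a fractional solution that must then be rounded. The exact ratio $1-1/e$ needs polynomially many query rounds [13]. That bound hides information inside the oracle, whereas our nodes know their utilities completely. For recent progress on the total number of queries, see [14].

A constant-factor approximation of maximum matching takes $\Theta(\log\Delta/\log\log\Delta)$ rounds [15], [16]. We use the lower bound of [15] directly, and we take from [16] the idea of changing probabilities by a large factor. Yoshida [17] showed that constant-time approximation of bounded-degree constraint satisfaction problems is governed by a linear programming gap. This anticipates a threshold of our kind, and our comparison of planted and unplanted networks follows his approach. Our logarithmic upper bound is a standard use of the clustering of [19], as in [18].

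Our exchange algorithm borrows several further tools. Auxiliary functions for this problem are due to Filmus and Ward [3], and their finite version with colors to Buchbinder and Feldman [20]. Raising the sampling probability during an exchange process appears in [21]. Incremental weights come from streaming algorithms [22], and a leave-one-out analysis of sampled batches appears in [11].

## III. Background and System Model

In this section, we define the model, state the main theorem, and collect the facts that we need.

### A. System Model

The network is a graph of maximum degree at most $\Delta$, whose nodes have distinct identifiers in $[n]=\{1,\ldots,n\}$. All nodes know $n$ and $\Delta$. We write $N[u]$ for $u$ together with its neighbors, and set $d=\Delta+1$. The nodes that may be selected form the ground set $V$.

Each node $u$ knows a monotone submodular utility $f_u$ that depends only on $S\cap N[u]$, with $f_u(\emptyset)=0$. The objective is $f(S)=\sum_u f_u(S)$. The constraint is a matroid $\mathcal M$ on $V$, and $\mathrm{OPT}$ is the largest value of an independent set.

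*Definition 1:* The matroid $\mathcal M$ is *local* if it is a direct sum of matroids on disjoint blocks, where each block lies in $N[h]$ for some node $h$, its *hub*, that knows the matroid on that block.

In caching, a block consists of the files that one cache could store. Note that $d$ bounds the size of a block.

We use the LOCAL model [6]. In each synchronous round, a node performs any computation, using private randomness, and sends any messages to its neighbors. An algorithm *has ratio $\alpha$* if, on every instance, its output $S$ is always independent and $\mathbf E f(S)\ge\alpha\,\mathrm{OPT}$. Let $T_\alpha(\Delta,n)$ be the least number of rounds of such an algorithm for local matroids, and let $T_\alpha(\Delta)=\sup_n T_\alpha(\Delta,n)$.

*Theorem 1:* For fixed $\alpha$, the following hold.

1. If $0<\alpha<1-1/e$, then $T_\alpha(\Delta)=\Theta(\log\Delta/\log\log\Delta)$.
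2. If $\alpha=1-1/e$, then $T_\alpha(\Delta)$ is $\Omega((\Delta/\log\Delta)^{1/4})$ and $O(\Delta^3\log\Delta)$.
3. If $1-1/e<\alpha<1$, then $T_\alpha(\Delta,n)=\Theta(\log n)$ for every fixed $\Delta\ge\Delta_0(\alpha)$.

The lower bounds hold already for coverage functions and partition matroids.

The upper bounds are Theorems 2–4, and the lower bounds are Theorems 5 and 6.

### B. Matroids and Submodular Functions

We write $f(X|A)=f(A\cup X)-f(A)$, $\sigma(v)=f(\{v\})$, and $\sigma(X)=\sum_{v\in X}\sigma(v)$. Our algorithms first drop loops and nodes with $\sigma(v)=0$. Since each utility depends on at most $d$ nodes,
$$\sigma(I)\le d\,f(I)\le d\cdot\mathrm{OPT}\quad\text{for every independent } I. \tag{1}$$

An *item* is a copy of a node, and copies of the same node are parallel in the matroid. Let $D$ be a set of items with nonnegative weights, sorted by decreasing weight with a fixed rule for ties. The greedy algorithm keeps each item that its predecessors do not span. The result is an independent set of maximum weight, namely
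$$\mathrm{val}(D)=\int_0^\infty \mathrm{rank}(D_{>z})\,dz,$$
where $D_{>z}$ consists of the items heavier than $z$. The *price* $\tau_D(x)$ is the least $z\ge0$ for which $D_{>z}$ does not span $x$. It is infinite if $x$ is a loop.

*Lemma 1:* The function $\mathrm{val}$ is monotone and submodular. Adding a copy of $x$ with weight $\theta$ raises $\mathrm{val}(D)$ by $(\theta-\tau_D(x))^+$. For independent $I$, we have $\sum_{x\in I}\tau_D(x)\le\mathrm{val}(D)$.

*Proof:* The integrand is monotone and submodular in $D$. The new item raises it by one exactly when $\tau_D(x)\le z<\theta$. At most $\mathrm{rank}(D_{>z})$ members of $I$ have price above $z$, and integrating over $z$ gives the last claim. ■

*Lemma 2:* Let $S$ and $O$ be independent, and let $m$ be a positive integer. Let $R$ contain each member of $S$ independently with probability $1/m$. Then $R$ can be coupled with a set $O_R\subseteq O$ that is independent in the contraction $\mathcal M/(S\setminus R)$ and contains each member of $O$ with probability $1/m$.

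*Proof:* By extending both sets, we may assume that they are bases. The Greene–Magnanti theorem [24] states that for any partition $S_1,\ldots,S_m$ of $S$, there is a partition $O_1,\ldots,O_m$ of $O$ such that every $(S\setminus S_i)\cup O_i$ is a basis. Counting elements shows that these unions are disjoint unions. Assign the members of $S$ to parts independently and uniformly, apply the theorem, and take $(R,O_R)=(S_i,O_i)$ for a uniform $i$. ■

For $x\in[0,1]^V$, let $R(x)$ contain each $v$ independently with probability $x_v$.

*Lemma 3 ([25]):* For every $x$ in the independence polytope of a matroid, there is a random independent set $S$ such that $\mathbf E h(S)\ge\mathbf E h(R(x))$ for all monotone submodular $h$.

## IV. Testing Matroid Span

Exchanges that are feasible one at a time need not be feasible together. We therefore replace the single-exchange test of [1] by a batched test.

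### A. Span Tests

In a *span test*, nodes offer items that are totally ordered by keys, and mark some of them as active. Each item learns whether it is spanned by the active items that precede it.

For a local matroid, the hubs answer a span test in two rounds. For a general matroid, the test is one parallel batch of rank evaluations. It may then need global communication, and we count such tests separately.

Transversal matroids whose defining sets lie in neighborhoods, one set per node, reduce to the local case. Give each node one virtual copy for each set that contains it, and let each set choose at most one of its copies. A node counts as selected if one of its copies is chosen. The new instance has the same optimum and degree $O(\Delta^2)$, and the original network can simulate it.

### B. Discarding Nodes

One span test reduces the total singleton value $\sigma(V)$ to a multiple of $\mathrm{OPT}$ that does not depend on $n$. We use the sampling idea of Karger, Klein, and Tarjan [23].

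*Lemma 4:* For any matroid and $\epsilon\in(0,1)$, one span test and $O(1)$ rounds produce $V'\subseteq V$ with $\mathbf E\sigma(V')\le 2d^3\epsilon^{-1}\mathrm{OPT}$. The set $V'$ contains an independent set $O'$ with $\mathbf E f(O')\ge(1-\epsilon)\mathrm{OPT}$.

*Proof:* Order $V$ by decreasing $\sigma$. Let $Z$ contain each node independently with probability $\gamma=\epsilon/(2d^2)$. Let $V'$ consist of the nodes not spanned by earlier members of $Z$, and put $B=V'\cap Z$. The set $B$ is independent. The events $v\in V'$ and $v\in Z$ are independent, so $\gamma\,\mathbf E\sigma(V')=\mathbf E\sigma(B)$. The first claim now follows from (1).

Let $O$ be optimal, $O_1=O\cap V'$, and $O_2=O\setminus V'$. Each member of $O_2$ is spanned by members of $B$ that are at least as heavy. Hence the greedy subset $B'$ of $B\setminus O_1$ in $\mathcal M/O_1$ satisfies $\sigma(B')\ge\sigma(O_2)$. Put $O'=O_1\cup B'$. Checking the cases $|Z\cap N[u]|=0$, $1$, and at least $2$ gives
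$$f_u(O')\ge f_u(O_1)+\sum_{v\in B'}f_u(\{v\})-f_u(O)\mathbf 1[Z\cap N[u]\neq\emptyset]-\sum_{v\in B}f_u(\{v\})\mathbf 1[(Z-v)\cap N[u]\ne\emptyset].$$
Summed over $u$, the positive terms equal $f(O_1)+\sigma(B')\ge\mathrm{OPT}$.

Given $v\in Z$, the event $v\in B$ is decreasing in $Z-v$. By Harris' inequality, it is negatively correlated with the last indicator. The negative terms therefore have total expectation at most $\gamma d(\mathrm{OPT}+\mathbf E\sigma(B))\le\epsilon\,\mathrm{OPT}$. ■

## V. Maximization Below the Threshold

In this section, $\mathcal M$ is an arbitrary matroid. We define the auxiliary function, describe the algorithm, and then analyze it. Fix an integer $\ell\ge20$, and let $\epsilon=1/\ell$.

### A. Definition of Auxiliary Function

Each node $v$ has a copy $(v,c)$ for every color $c\in[\ell]$. For a set $A$ of copies and $J\subseteq[\ell]$, let $A_J$ be the set of nodes that have a copy in $A$ with color in $J$. Define
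$$g_s(A)=\mathbf E f(A_J),$$
where $J$ contains each color independently with probability $s$. This function is monotone and submodular in $A$. It is a sum of neighborhood terms, each of which takes $2^\ell$ evaluations of one utility.

*Lemma 5:* Fix $A$, and let $\varphi(s)=g_s(A)$. Then $\varphi$ is nondecreasing and concave. For $0<s\le1-\epsilon$, the following hold.

(a) If $R$ contains each member of $A$ independently with probability $\epsilon^3$, then $\mathbf E[g_s(A)-g_s(A\setminus R)]\le\epsilon^3s\,e^{\epsilon}\varphi'(s)$.

(b) For every $O\subseteq V$, we have $\frac1\ell\sum_c g_s(O\times\{c\}\,|\,A)\ge s\,(f(O)-\varphi(s)-\epsilon\varphi'(s))$.

*Proof:* We have
$$\varphi'(s)=\sum_c\sum_{J\not\ni c}s^{|J|}(1-s)^{\ell-1-|J|}f(A_{\{c\}}|A_J). \tag{2}$$
This is a sum of expected marginal values, so it is nonnegative and nonincreasing in $s$.

(a) Fix all color classes of $A$ but one. By submodularity, deleting the members of that class independently with probability $\epsilon^3$ keeps at least a fraction $1-\epsilon^3$ of its marginal value in expectation. This is no worse than deleting the whole class with probability $\epsilon^3$. Making this replacement for each class in turn gives $\mathbf E g_s(A\setminus R)\ge\varphi(s')$, where $s'=(1-\epsilon^3)s$. By concavity, $\varphi(s)-\varphi(s')\le\epsilon^3s\,\varphi'(s')$. Comparing the terms of (2) gives
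$$\varphi'(s')\le\Big(\frac{1-s'}{1-s}\Big)^{\ell}\varphi'(s)\le(1+\epsilon^2)^\ell\varphi'(s)\le e^\epsilon\varphi'(s).$$

(b) The left side equals $\frac1\ell\mathbf E[|J|\,f(O|A_J)]$, which is at least $sf(O)-\frac1\ell\mathbf E[|J|f(A_J)]$. Differentiating the probability of each $J$ shows that $\mathbf E[|J|f(A_J)]=\ell s\varphi(s)+s(1-s)\varphi'(s)$. ■

### B. Description of Algorithm

Set $\delta=\epsilon^6/(4d^3)$ and $p_0=\delta\epsilon^2$. Let $T$ be the least integer satisfying
$$T\ge400\,\epsilon^{-20},\qquad \epsilon^5T\ge1+\frac{2\ln(1/p_0)}{\ln T}. \tag{3}$$
Then $T=O(\epsilon^{-20}+\epsilon^{-5}\log\Delta/\log\log\Delta)$. We have not optimized the powers of $\epsilon$. Set $K=\sqrt T$, $\eta=(1-2\epsilon)/T$, and $s_t=\epsilon+t\eta$.

The *levels* of node $v$ are the numbers $\sigma(v)(1+\epsilon)^{-i}$ for $i=0,1,\ldots$, ending with the first one that is at most $\delta\sigma(v)$. A *bid* is a pair $e=(x,\theta)$, where $x$ is a colored copy of a node and $\theta$ is a level of that node. We treat it as an item of weight $\theta$. Each bid has a rate $p_e$. Copies are ordered by identifier and color, and $X_{<x}$ denotes the members of $X$ that precede $x$.

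**Algorithm 1** Concurrent exchanges with adaptive bidding rates.

Start with $A_0=\emptyset$ and all rates equal to $p_0$. For $t=1,\ldots,T$, write $A=A_{t-1}$ and $g=g_{s_t}$, and do the following.

1. *Release.* Each $x\in A$ joins $R$ independently with probability $\epsilon^3$. It then receives the weight $w(x)=g(x\,|\,(A\setminus R)\cup R_{<x})$. Steps 3–5 take place in the matroid contracted by $A\setminus R$.
2. *Bid.* Each bid $e$ joins the submitted set $C$ independently with probability $\min\{1,p_e\}$.
3. *First auction.* Run the greedy algorithm on the items $R\cup C$. Let $W$ be the winning bids, which we identify with their copies.
4. *Update.* Call a bid $(x,\theta)$ *missed* if
$$(1+\epsilon)\,\tau_{R\cup C}(x)\le\theta\le g(x\,|\,A\cup W).$$
Multiply the rate of each missed bid by $K$, and every other rate by $1-\epsilon^5$.
5. *Second auction.* Give each $x\in W$ the new weight $g(x\,|\,A\cup W_{<x})$, and run the greedy algorithm on $R\cup W$. Let $A_t$ be $A\setminus R$ together with the winners.

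Return the set $S$ of nodes that have a copy in $A_T$.

Every $A_t$ is independent. Each auction is one span test in which $A\setminus R$ is placed first. The price condition in Step 4 is answered within the first test, using an inactive item of weight $\theta/(1+\epsilon)$ placed ahead of ties. All marginal values are obtained from neighbors in $O(1)$ rounds.

Intuitively, a bid cannot be missed often, because its rate would pass one. On the other hand, every increase of the rates is paid for by a gain in $g$. The winners of the first auction therefore have too little value to conceal a better solution.

### C. Optimality and Runtime Analysis

Let $\Gamma_t\ge0$ be the weight of the winners of the second auction minus $w(R)$. Let $\theta(W)$ be the sum of the winning bids of the first auction. Let $Q_t=\sum_{e=(x,\theta)}p_e\theta$ at the start of iteration $t$. In Lemmas 6 and 7, expectations are conditioned on all earlier iterations.

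A submitted bid $(x,\theta)$ makes the price of $x$ at least $\theta$, so it is never missed. In particular, a missed bid has rate below one.

*Lemma 6:* In each iteration:

(a) $g(A_t)\ge g(A)+\Gamma_t$;

(b) $g(W|A)\le\Gamma_t+\theta(W)$;

(c) $\mathbf E\sum_{e=(x,\theta)\text{ missed}}p_e\theta\le(2/\epsilon)\,\mathbf E\Gamma_t$, where the rates are those before the update.

*Proof:* (a) We have $g(A\setminus R)=g(A)-w(R)$. Add the winners from $R$ in order, and then the winners from $W$ in order. By submodularity, each one adds at least its weight.

(b) Let $R_1\cup W$ be the winners of the first auction. Since $R$ is feasible, $w(R_1)+\theta(W)\ge w(R)$. The set $R_1\cup W$ is feasible in the second auction, where its weight is $w(R_1)+g(W|A)$.

(c) Fix $R$. Call $e=(x,\theta)$ *good* if $e\in C$ and $e$ would be missed if the submitted set were $C-e$. These two conditions are independent, so $\Pr(e\text{ good})\ge p_e\Pr(e\text{ missed})$.

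A good bid exceeds its price under $C-e$, so it wins the first auction. Every other winner still wins when $e$ is deleted. Hence $W-e$ is contained in the set of winning bids for $C-e$, and the new weight of $e$ is at least $\theta$. If $G$ is the set of good bids, then Lemma 1, with the weights of the first auction, gives
$$\Gamma_t\ge\mathrm{val}(R\cup G)-\mathrm{val}(R)\ge\sum_{e\in G}\big[\mathrm{val}(R\cup C)-\mathrm{val}(R\cup C-e)\big]\ge\frac{\epsilon}{1+\epsilon}\sum_{(x,\theta)\in G}\theta .$$
Taking expectations proves (c). ■

Fix an independent set $O$, and put $\omega_b=f(b|O_{<b})$ for $b\in O$, so that $\sum_b\omega_b=f(O)$. Let $X_{t,c}$ be the sum of $\epsilon\theta$ over the bids $((b,c),\theta)$ missed in iteration $t$ that have $b\in O$ and $\theta\le\omega_b$. Define
$$X_t=\frac1\ell\sum_cX_{t,c},\qquad Y_t=\Gamma_t+3Q_t+\delta\sigma(V)+X_t.$$
The next lemma is our local optimality condition.

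*Lemma 7:* With $s=s_t$ and $\varphi(\cdot)=g_{(\cdot)}(A_{t-1})$,
$$f(O)-\varphi(s)\le e^{4\epsilon}\varphi'(s)+\epsilon^{-4}\,\mathbf EY_t .$$

*Proof:* Fix a color $c$. For $b\in O$, let
$$y_b=g\big((b,c)\,|\,A\cup(O_{<b}\times\{c\})\big),$$
and let $z_b$ be the same marginal value with $W$ added to the conditioning set. Then $z_b\le y_b$, and
$$\sum_{b\in O}(y_b-z_b)=g(O\times\{c\}|A)-g(O\times\{c\}|A\cup W)\le g(W|A). \tag{4}$$
Also $z_b\le\omega_b\le\sigma(b)$ and $z_b\le g((b,c)|A\cup W)$.

Let $\tau_b$ be the price of $b$ in Step 4. Consider any $\xi$ with $\max\{\delta\sigma(b),(1+\epsilon)^2\tau_b\}<\xi\le z_b$. It lies in $[\theta,(1+\epsilon)\theta)$ for some level $\theta$ of $b$. This level satisfies $(1+\epsilon)\tau_b\le\theta\le z_b$, so the bid $((b,c),\theta)$ is missed and is counted in $X_{t,c}$. The interval has length $\epsilon\theta$. For the set $O_R$ of Lemma 2, it follows that
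$$\sum_{b\in O_R}z_b\le\delta\sigma(V)+(1+\epsilon)^2\sum_{b\in O_R}\tau_b+X_{t,c}.$$

By Lemma 1, $\sum_{b\in O_R}\tau_b\le\mathrm{val}(R\cup C)\le w(R)+\theta(W)$. Combining these bounds with (4) and Lemma 6(b) gives
$$\sum_{b\in O_R}y_b\le(1+\epsilon)^2w(R)+\Gamma_t+3\theta(W)+\delta\sigma(V)+X_{t,c}.$$
The numbers $y_b$ are fixed before the iteration, so the left side has expectation $\epsilon^3g(O\times\{c\}|A)$. Moreover, $\mathbf E\theta(W)\le Q_t$. Averaging over $c$ and applying both parts of Lemma 5 yields
$$\epsilon^3s\,(f(O)-\varphi(s)-\epsilon\varphi'(s))\le\epsilon^3s\,e^{3\epsilon}\varphi'(s)+\mathbf EY_t.$$
The lemma follows from $s\ge\epsilon$ and $e^{3\epsilon}+\epsilon\le e^{4\epsilon}$. ■

We next bound the error terms over the whole run.

*Lemma 8:*
$$\frac1{\epsilon^4T}\sum_{t=1}^T\mathbf EY_t\le\frac1e\sum_{t=1}^T\mathbf E\Gamma_t+3\epsilon f(O)+2\delta\epsilon^{-4}\sigma(V).$$

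*Proof:* No rate ever exceeds $K$. A bid that is missed $m$ times therefore satisfies $p_0K^m(1-\epsilon^5)^T\le K$. By (3),
$$m\le1+\frac{\ln(1/p_0)+2\epsilon^5T}{\ln K}\le2\epsilon^5T.$$
The levels $\theta\le\omega_b$ of a node $b$ satisfy $\sum\epsilon\theta\le(1+\epsilon)\omega_b$. Hence $\sum_tX_t\le3\epsilon^5Tf(O)$.

Summing the levels also gives $Q_1\le2\delta\sigma(V)$. By Lemma 6(c),
$$\mathbf EQ_{t+1}\le(1-\epsilon^5)\mathbf EQ_t+(2K/\epsilon)\mathbf E\Gamma_t,$$
and so $\sum_t\mathbf EQ_t\le2\delta\epsilon^{-5}\sigma(V)+2K\epsilon^{-6}\sum_t\mathbf E\Gamma_t$.

Substitute these bounds into the left side of the lemma. By (3), the coefficient of $\sum_t\mathbf E\Gamma_t$ is at most $7\epsilon^{-10}/\sqrt T\le7/20<1/e$. The coefficient of $\sigma(V)$ is $\delta\epsilon^{-4}(1+6\epsilon^{-5}/T)\le2\delta\epsilon^{-4}$. ■

*Theorem 2:* Let $f$ be as in Section III-A, and let $\mathcal M$ be any matroid. Algorithm 1, run on the set $V'$ of Lemma 4, has ratio $1-1/e-11\epsilon$. It uses $2T+1$ span tests and $O(T)$ further rounds. For a local matroid and fixed $\epsilon$, it takes $O(\log\Delta/\log\log\Delta)$ rounds in total, and each node makes polynomially many (in $\Delta$) utility and rank evaluations.

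*Proof:* We first analyze Algorithm 1 on a fixed ground set $V$. Let $\Phi_t=g_{s_t}(A_t)$. With $\varphi$ as in Lemma 7, Lemma 6(a) and concavity give
$$\Phi_t\ge\varphi(s_t)+\Gamma_t\ge\Phi_{t-1}+\eta\varphi'(s_t)+\Gamma_t.$$
Put $\beta=\eta e^{-4\epsilon}\le1/T$ and $u_t=f(O)-\mathbf E\Phi_t$. Lemma 7 and the inequality $\varphi(s_t)\le\Phi_t$ imply
$$(1+\beta)u_t\le u_{t-1}-\mathbf E\Gamma_t+\frac{\mathbf EY_t}{\epsilon^4T}.$$

When this recursion is unrolled, the terms from each iteration receive a factor between $1/e$ and $1$. By Lemma 8,
$$u_T\le(1+\beta)^{-T}f(O)+3\epsilon f(O)+2\delta\epsilon^{-4}\sigma(V).$$
Furthermore, $T\ln(1+\beta)\ge(1-2\epsilon)(1-4\epsilon)-1/(2T)\ge1-6\epsilon$, so $(1+\beta)^{-T}\le1/e+6\epsilon$. Since $f(S)\ge\Phi_T$,
$$\mathbf Ef(S)\ge(1-1/e-9\epsilon)f(O)-2\delta\epsilon^{-4}\sigma(V).$$

Now apply this bound to $V'$ and $O'$, and take expectations. By Lemma 4 and the choice of $\delta$, each of the two terms loses at most a further $\epsilon\,\mathrm{OPT}$. ■

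## VI. Maximization At and Above the Threshold

In this section, the matroid is local. Both algorithms may use exponential computation at a node.

### A. A Strict Correlation Gap

For a monotone submodular $h$ with $h(\emptyset)=0$, define
$$h^+(x)=\min\Big\{\mu+\langle\lambda,x\rangle:\ \mu+\sum_{v\in A}\lambda_v\ge h(A)\ \ \forall A,\quad 0\le\lambda_v\le h(\{v\})\ \ \forall v\Big\}.$$
This is the concave closure of $h$, in dual form. The bound $\mathbf Eh(R(x))\ge(1-1/e)h^+(x)$ is due to [26]. We need it with some room to spare.

*Lemma 9:* If $h$ depends on at most $d$ elements, then
$$\mathbf Eh(R(x))\ge(1-1/e+10^{-5}/d)\,h^+(x).$$

*Proof:* Scale so that $h^+(x)=1$. Let $\phi(t)=\mathbf Eh(R(tx))$ and $a_v(t)=x_v\,\mathbf Eh(v|R(tx))$. For every set $R$, the pair $\mu=h(R)$, $\lambda_v=h(v|R)$ is feasible in the definition of $h^+$. Hence $\sum_va_v\ge1-\phi$. For $t<1$,
$$\phi'(t)=\sum_v\frac{a_v(t)}{1-tx_v}\ge\sum_v(1+tx_v)\,a_v(t).$$

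Call $v$ *light* if $x_v\le1/(10d)$, and let $a=\sum_{v\text{ light}}x_vh(\{v\})$. Since $h(v|R)\ge h(\{v\})-h(R)$, we have $\phi'\ge a-\phi(1)/10$. Thus $\phi(1)\ge a/1.1$, which proves the lemma if $a\ge0.77$.

Otherwise, the elements that are not light satisfy $\sum a_v\ge0.23-\phi$. It follows that
$$\frac{d}{dt}\big[e^t(1-\phi(t))\big]\le-\frac{t\,(0.23-\phi(t))^+}{10d}\le0.$$
If $\phi(0.1)\ge0.13$, then $1-\phi(1)\le0.87e^{-0.9}<1/e-0.01$. If not, the middle expression is at most $-t/(100d)$ on $[0,0.1]$, and so $e(1-\phi(1))\le1-5\cdot10^{-5}/d$. Either bound suffices. ■

### B. The Exact Ratio

*Theorem 3:* $T_{1-1/e}(\Delta)=O(\Delta^3\log\Delta)$.

*Proof:* We maximize the concave function $\Psi(x)=\sum_uf_u^+(x)$ over the independence polytope $P$ by mirror ascent. We use the divergence
$$D(z,x)=\sum_v\sigma(v)\big(z_v\ln(z_v/x_v)-z_v+x_v\big).$$
Let $\zeta=10^{-5}/(2d)$, and start at the point $x^1$ whose coordinates all equal $1/d$. Blocks have at most $d$ elements, so $V$ can be partitioned into $d$ independent sets. Hence $x^1\in P$, and $\sigma(V)\le d^2\,\mathrm{OPT}$ by (1). If $z$ is the indicator vector of an optimal set, then $D(z,x^1)\le d(1+\ln d)\,\mathrm{OPT}$.

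In step $t$, each node $u$ finds a pair attaining the minimum in $f_u^+(x^t)$. Let $(\mu,\lambda)$ be the sum of these pairs. Then $\mu\ge0$, $0\le\lambda_v\le\sigma(v)$, and
$$\mathrm{OPT}\le\mu+\langle\lambda,z\rangle,\qquad\Psi(x^t)=\mu+\langle\lambda,x^t\rangle.$$
Set $y_v=x^t_v\exp(\zeta\lambda_v/\sigma(v))$, and let $x^{t+1}$ minimize $D(\cdot,y)$ over $P$. This projection splits over the blocks, so a step takes $O(1)$ rounds.

The Pythagorean inequality for Bregman projections [27] and the bound $e^r-1\le r+r^2$ on $[0,1]$ give
$$D(z,x^{t+1})\le D(z,y)\le D(z,x^t)-\zeta\langle\lambda,z\rangle+(\zeta+\zeta^2)\langle\lambda,x^t\rangle.$$
Therefore
$$\mathrm{OPT}\le(1+\zeta)\Psi(x^t)+\frac{D(z,x^t)-D(z,x^{t+1})}{\zeta}.$$
Take $\lceil d(1+\ln d)/\zeta^2\rceil$ steps, and let $\bar x$ be the average iterate. By concavity, $\Psi(\bar x)\ge(1-2\zeta)\mathrm{OPT}$.

The hubs now round their parts of $\bar x$ independently, using Lemma 3. Applying that lemma to one block at a time gives $\mathbf Ef(S)\ge\mathbf Ef(R(\bar x))$. By Lemma 9, applied to each utility,
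$$\mathbf Ef(S)\ge(1-1/e+2\zeta)(1-2\zeta)\,\mathrm{OPT}\ge(1-1/e)\,\mathrm{OPT}.\quad ■$$

### C. Larger Ratios

*Theorem 4:* For fixed $\alpha<1$ and all $\Delta$, we have $T_\alpha(\Delta,n)=O(\log n)$.

*Proof:* We use the clustering of [19] with $\beta=(1-\alpha)/7$. Each node $z$ draws an exponential variable $\xi_z$ of rate $\beta$, truncated at $\rho=\beta^{-1}\ln(n/\beta)$. Each node $v$ joins the center $z$ that maximizes $\xi_z-\mathrm{dist}(z,v)$, with ties broken by identifier. This center is within distance $\rho$ of $v$.

Call $u$ *interior* if all nodes within distance three of $u$ join the same center. This happens whenever the two best scores at $u$ differ by more than six. Without truncation, that event has probability at least $e^{-6\beta}$, by memorylessness. Truncation has an effect with probability at most $\beta$. Hence $u$ is interior with probability at least $\alpha$.

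Each center selects an independent set from the blocks contained in its cluster, so as to maximize the sum of its interior utilities. Every block that affects an interior utility is available to it. The union of the selections is independent, and its value is at least $\sum_{u\text{ interior}}f_u(O)$ for a fixed optimal set $O$. ■

## VII. Lower Bounds in Caching Networks

We first construct a family of caching instances and bound the value that a local algorithm obtains on them. We then derive the lower bounds of Theorem 1.

### A. Network Construction

The parameters are integers $k\ge1$ and $q\ge2$, and a multiple $L$ of $q$. Let $\kappa=\lceil q\ln(2q+1)\rceil$.

For each layer $i\in[k]$ and each $z\in[L]$, there is a *cache* $(i,z)$. It consists of a hub adjacent to $2q$ selectable nodes, labeled $(\text{left},j)$ and $(\text{right},j)$ for $j\in[q]$. At most one of these nodes may be selected.

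For each layer $i\in\{0,\ldots,k\}$ and each $j\in[q]$, there are $\kappa$ groups of *users*, each indexed by $[L]$. Every group is connected independently, as follows.

- If $i\ge1$, draw permutations $\pi_1,\ldots,\pi_q$ of $[L]$. For each $h\in[q]$, join user $z$ to the node $(\text{right},j)$ of cache $(i,\pi_h(z))$.
- If $i<k$, draw $q$ further permutations. Join the users in the same way to the nodes $(\text{left},j)$ of the caches in layer $i+1$.

The maximum degree is at most $\Delta_0=q\kappa+1$.

An *active* user has utility one if it has a selected neighbor, and zero otherwise. All other utilities vanish. In the *right instance*, the users in layers $1,\ldots,k$ are active. In the *left instance*, those in layers $0,\ldots,k-1$ are active. In both, there are $U=kq\kappa L$ active users.

In the *uniform network*, the permutations are independent and uniform. In the *planted network*, each $\pi_h$ is uniform subject to $\pi_h(z)\equiv z+h\pmod q$ for all $z$. In both, identifiers are assigned uniformly at random.

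The planted right instance has $\mathrm{OPT}=U$, because every active user is satisfied when cache $(i,z)$ selects $(\text{right},j)$ with $j\equiv z\pmod q$. The same holds for the planted left instance.

### B. Analysis of Local Algorithms

For an independent set, let $a_i$ and $b_i$ be the fractions of caches in layer $i$ that select a right node and a left node, respectively. Thus $a_i+b_i\le1$. The *load* of user layer $i$ is $y_i=a_i+b_{i+1}$, where $a_0=b_{k+1}=0$. Let $\psi(y)=1-e^{-y}$.

*Lemma 10:* Suppose that an $r$-round algorithm has ratio $\alpha$, and that $L\ge q\Delta_0^{3(r+4)}$. On either instance over the uniform network, its output satisfies
$$\alpha\le\frac1k\sum_{i\text{ active}}\psi(\mathbf Ey_i)+\frac6q.$$

*Proof:* The probability that a user is satisfied is determined by the ball of radius $r+2$ around it. Exploring this ball reveals at most $B=\Delta_0^{r+4}$ values of the permutations or their inverses. In either network, each value is uniform over at least $L/q-B$ possibilities. At most $B$ of these lead to a cache or user that was already seen. Such a collision therefore occurs with probability at most $B^2/(B^3-B)\le1/q$.

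Without a collision, the ball is a fixed tree, which is the same in both networks, and its identifiers have the same distribution. The user is thus satisfied in the two networks with probabilities that differ by at most $2/q$. Since the planted optimum is $U$, on the uniform network we have
$$\mathbf Ef(S)\ge(\alpha-2/q)\,U. \tag{5}$$

Next, fix an independent set $S$ before drawing the uniform network. Consider a user with layer $i$ and label $j$. Let $x$ be the fraction of caches in layer $i$ that select $(\text{right},j)$, and $x'$ the fraction in layer $i+1$ that select $(\text{left},j)$. The user is satisfied with probability $1-(1-x)^q(1-x')^q$. Since
$$(1-x)^q\ge e^{-qx}(1-qx^2)\ge e^{-qx}-1/q,$$
this probability is at most $\psi(qx+qx')+2/q$. The average of $qx+qx'$ over $j$ is $y_i$. By concavity, the mean of $f(S)/U$ is at most $\frac1k\sum_{i\text{ active}}\psi(y_i)+2/q$.

Within a group, the satisfied users form a union of independent uniform subsets of fixed sizes. The indicators of one such subset are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables, and it implies Hoeffding's bound [28]. Hence $f(S)$ exceeds its mean by $U/q$ with probability at most
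$$\exp(-2U/q^2)\le(2q+1)^{-2kL}.$$

There are $(2q+1)^{kL}$ independent sets. With probability at least $1-1/q$, all of them therefore satisfy
$$f(S)/U\le\frac1k\sum_{i\text{ active}}\psi(y_i)+3/q.$$
Apply this to the output of the algorithm, take expectations, and use Jensen's inequality and (5). ■

### C. The Three Regimes

*Theorem 5:* If $1-1/e<\alpha<1$, then $T_\alpha(\Delta,n)=\Omega(\log n)$ for all $\Delta\ge\Delta_0(\alpha)$. Moreover, $T_{1-1/e}(\Delta)=\Omega((\Delta/\log\Delta)^{1/4})$.

*Proof:* For the first claim, take $k=1$ and a constant $q>6/(\alpha-1+1/e)$. The only active layer has load at most one, so the conclusion of Lemma 10 fails. With $L=q\Delta_0^{3(r+4)}$, the network has $\Delta_0^{O(r+1)}$ nodes. Hence no $r$-round algorithm has ratio $\alpha$ once $n$ is this large.

For the second claim, take $k=2m-1$ and $q=131k^2$. Suppose that an algorithm uses $r<m$ rounds, and choose $L$ as in Lemma 10. Over the same uniform network, the left and right instances differ only in the utilities of user layers $0$ and $k$. These are at distance more than $r$ from the caches of layer $m$. Thus $\mathbf Ea_m$ and $\mathbf Eb_m$ are the same in both instances, and one of them is at most $1/2$. By symmetry, suppose that $\mathbf Ea_m\le1/2$, and consider the right instance.

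Write $\bar y_i=\mathbf Ey_i$. The loads satisfy
$$\sum_{i=1}^k\bar y_i\le k,\qquad\sum_{i=m}^k\bar y_i\le\tfrac12+(k-m)=m-\tfrac12.$$
The second sum has $m$ terms, so the Cauchy–Schwarz inequality gives $\sum_{i=1}^k((1-\bar y_i)^+)^2\ge1/(4m)$. The function $\psi$ is concave, and $\psi''\le-1/e$ on $[0,1]$. Therefore
$$\psi(y)\le1-\frac1e+\frac{y-1}{e}-\frac{((1-y)^+)^2}{2e}.$$
Lemma 10 now shows that the ratio of the algorithm is at most
$$1-\frac1e-\frac1{8emk}+\frac6{131k^2}<1-\frac1e.$$
The exact ratio thus needs at least $m$ rounds at degree $\Delta_0=O(m^4\log m)$. Taking the largest $m$ with $\Delta_0\le\Delta$ completes the proof. ■

The last bound rests on a theorem of Kuhn, Moscibroda, and Wattenhofer [15]. For every constant $c>0$, a randomized LOCAL algorithm that finds a matching of expected size at least $c$ times the maximum needs $\Omega(\log\Delta/\log\log\Delta)$ rounds on some graph of maximum degree at most $\Delta$.

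*Theorem 6:* For fixed $\alpha>0$, we have $T_\alpha(\Delta)=\Omega(\log\Delta/\log\log\Delta)$.

*Proof:* Let $H$ be a graph whose maximum matching has size $\nu$. For each ordered pair $(x,y)$ of adjacent vertices, create a selectable node adjacent to $x$ and $y$. Vertex $x$ is the hub of its outgoing pairs and allows at most one of them. Vertex $y$ has utility one if some incoming pair is selected. The degree at most doubles, $\mathrm{OPT}\ge2\nu$, and $H$ can simulate the new network.

Given a solution $S$, each satisfied vertex keeps one selected incoming pair. Each vertex then becomes a sender or a receiver by a fair coin. The kept pairs that lead from a sender to a receiver form a matching of expected size $\mathbf Ef(S)/4\ge\alpha\nu/2$. The cited theorem now applies. ■

## VIII. Conclusions and Future Work

For monotone submodular neighborhood utilities and local matroids, the centralized ratio $1-1/e$ is also the largest ratio that can be reached, for every degree bound, in time independent of the network size. Any smaller positive constant takes $\Theta(\log\Delta/\log\log\Delta)$ rounds, and the ratio itself takes polynomially many rounds in $\Delta$. Any larger constant below one takes $\Theta(\log n)$ rounds at large enough constant degree.

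Several questions remain open. We have not determined the exponent at the threshold, which lies between $1/4$ and $3$. Our algorithm for the exact ratio is not computationally efficient, and the constants in Algorithm 1 are large. Finally, for graphic and linear matroids, Theorem 2 bounds the number of span tests but does not make those tests local.
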